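# Inference About an Estimated Surrogate Index in Meta-Analysis: Sharp Conditions Beyond Donsker Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stijven and Gilbert (2025) proved asymptotic normality and bootstrap validity for the plug-in estimator of the trial-level surrogacy of an estimated surrogate index. They require the index to converge uniformly within a Donsker class. We replace this requirement with two weaker conditions, one between trials and one within trials. The conditions allow growing trial sizes and are necessary for the Horvitz–Thompson estimator of mean differences.

For a class with entropy $\varepsilon^{-p}$, the Donsker argument needs $p<2$. With $N$ trials of size $n$, we show that a given $p>2$ is allowed if and only if $n\gg N^{p/2-1}$ and $p\lambda<2$, where $\lambda\in[0,1]$ measures the lack of overlap between trials. We also find the exact amount of overlap under which stable or hold-out estimators need no complexity restriction. With this overlap and large trials, we construct confidence regions that remain valid when the index does not converge.

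## 1 Introduction

A surrogate endpoint can shorten a clinical trial, provided that treatment effects on the surrogate predict treatment effects on the clinical endpoint. Statistical evaluation of surrogates goes back to Prentice (1989). The meta-analytic (MA) framework assesses a surrogate through the correlation of the two effects across trials (Buyse et al., 2000).

Stijven and Gilbert (2025), henceforth SG, extended the MA framework to complex surrogates. They estimate a surrogate index (Athey et al., 2025) from the pooled participants and evaluate the fitted function $g_N$ on the same $N$ trials. Their main result, which builds on Hubbard et al. (2016), justifies normal and bootstrap inference for the trial-level surrogacy of $g_N$. It assumes uniform convergence of $g_N$ and a Donsker condition. Because the argument treats each trial as one observation, it gains nothing from large trials or from similar trial populations. SG point out that poor overlap between trials invites overfitting, but overlap does not enter their theorem.

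Several general methods avoid Donsker conditions. Cross-fitting allows arbitrary learners, but its target is defined by a collection of fold-specific fits (Hubbard et al., 2016; Fava, 2025, 2026). Chen et al. (2022) use stability, which here would mean insensitivity to replacing a whole trial. Chen and Chiang (2026) use VC-type complexity and rate conditions under multiway clustering. Balkus et al. (2026) split correlated individuals, but assume a convergence rate and center at the conditional law given the training data. These results do not determine when a single index, fitted on all trials, can be evaluated on those trials.

In this paper, we answer that question. We make three contributions.

1. We prove the conclusions of SG under a weaker pair of conditions, and show that this pair cannot be weakened (Theorem 3.1).
2. We derive an entropy integral in which complexity is discounted by overlap and by trial size. It yields the exact range of validity of SG's unmodified procedure for classes of polynomial entropy (Theorem 4.1 and Corollary 4.1).
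3. We characterize the trial populations in which the function class can be left unrestricted (Theorem 4.2). For those populations we also remove the convergence assumption (Theorem 4.3).

Section 2 describes the data and the estimator. Section 3 gives the general theorem, and Section 4 studies overlap. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Individual-Participant Data and the Plug-In Estimator

This section recalls the framework of SG, with trial sizes that may depend on $N$.

### 2.1 Trials and Participants

Trials $T_1,\dots,T_N$ are i.i.d. from a fixed distribution $P^F$. A participant in trial $T$ has data $(W,Z,Y)\sim P^T$. Here $W=(X,S)$ contains the covariates and the surrogate, $Z\in\{0,1\}$ is the randomized treatment, and $Y\in[0,1]$ is the clinical endpoint. The probabilities $\pi_z(T)=P^T(Z=z)$ are known and bounded away from zero.

The $\sigma$-field on the range $\mathcal W$ of $W$ is generated by nested finite partitions $\mathcal A_1,\mathcal A_2,\dots$, as in any separable metric space. We write $P^Th$ and $P_z^Th$ for the mean of $h(W)$ in trial $T$ and in its arm $z$. The pooled law of $W$ is $\bar P=EP^T$.

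Treatment effects in trial $j$ are estimated from $n_j=n(T_j)\ge2$ *evaluation participants*. The function $n$ may change with $N$, and we set $\bar n=1/E(1/n)$.

Let $\mathcal B$ be the set of all measurable $g:\mathcal W\to[0,1]$. The estimated index $g_N\in\mathcal B$ is a jointly measurable function of the evaluation participants and possibly of other input. Let $\mathcal F_N$ be generated by the trials and this other input. Given $\mathcal F_N$, the evaluation participants are independent, with law $P^{T_j}$ in trial $j$.

SG use all participants for both fitting and evaluation. We also allow *hold-out* estimators, which are $\mathcal F_N$-measurable. An example is an index fitted on further participants from the same $N$ trials.

### 2.2 Parameters and Estimands

For Lipschitz contrasts $f_\alpha$ and $f_\beta$, the trial-level effects are $\alpha^g=f_\alpha(P_1^Tg,P_0^Tg)$ and the analogous contrast $\beta$ of the arm means of $Y$. Define

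$$
u^g=\big(\alpha^g,\ \beta,\ (\alpha^g)^2,\ \beta^2,\ \alpha^g\beta\big)',\qquad m^g=Eu^g,
$$

$$
\kappa(m)=(m_1,\ m_2,\ m_3-m_1^2,\ m_4-m_2^2,\ m_5-m_1m_2)'.
$$

The parameter $\Psi^g=\kappa(m^g)$ contains the means, variances and covariance of $(\alpha^g,\beta)$. The trial-level correlation is $\rho^g=\Psi^g_5/(\Psi_3^g\Psi_4^g)^{1/2}$. The estimand $\Psi^{g_N}$ is the map $g\mapsto\Psi^g$ evaluated at the fitted function.

### 2.3 Estimators

Let $(\hat\alpha^g,\hat\beta)$ be the effect estimates in a trial and $\hat\Sigma^g/n$ their estimated covariance. Put

$$
U^g=\big(\hat\alpha^g,\ \hat\beta,\ (\hat\alpha^g)^2-\hat\Sigma^g_{11}/n,\ \hat\beta^2-\hat\Sigma^g_{22}/n,\ \hat\alpha^g\hat\beta-\hat\Sigma^g_{12}/n\big)'.
$$

With $\mathbb P_N$ denoting the average over trials, the plug-in and sandwich estimators of SG are

$$
\hat\Psi^g=\kappa(\mathbb P_NU^g),\qquad
\hat\Omega^g=\dot\kappa(\mathbb P_NU^g)\operatorname{Var}_{\mathbb P_N}(U^g)\,\dot\kappa(\mathbb P_NU^g)'.
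$$

The bootstrap estimator $\tilde\Psi^g$ replaces $\mathbb P_N$ by the average $\tilde{\mathbb P}_N$ with weights proportional to $\xi_1,\dots,\xi_N$. The weights are independent of the data. They are either multinomial, or i.i.d. positive with mean one, variance one and a finite third moment. The index is not refitted.

Let $\mathcal Q=\{P_0,P_1\}$. For the mean difference $f_\alpha(x,y)=x-y$ under Assumption 2.1(a) below, take $\mathcal Q=\{P_1-P_0\}$ instead. In both cases $u^g$ is a Lipschitz function of $(Q^Tg)_{Q\in\mathcal Q}$. Moreover, for a bounded function $c_Q$,

$$
Q^Th=E\{c_Q(Z,T)\,h(W)\mid T\}.\tag{1}
$$

**Definition 2.1 (Lipschitz U-statistic).** A family $D^g$, $g\in\mathcal B$, is a Lipschitz U-statistic if $D^g$ is the average of a kernel $v^g$ over all ordered $q$-tuples of distinct evaluation participants in a trial. The kernel may depend on the data of the tuple, on $T$ and on $N$. It depends on $g$ only through the $q$ values $g(W_i)$ and $(Q^Tg)_{Q\in\mathcal Q}$, and is Lipschitz in these. The degree $q\le n$, the kernel and its Lipschitz constant are bounded uniformly in $T$ and $N$. The family is *centered* if $E(D^g\mid T)=0$ for all $g$.

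**Assumption 2.1 (within-trial estimators).** One of the following holds.

- (a) $E(U^g\mid T)=u^g$ for all $g$, and each coordinate of $U^g$ is a Lipschitz U-statistic.
- (b) The contrasts are twice continuously differentiable on $[0,1]^2$ and are applied to the sample means of the arms, with zero for an empty arm. The matrix $\hat\Sigma^g$ is uniformly bounded, and $\bar n/N^{1/2}\to\infty$.

The unbiasedness in (a) is equivalent to the two identifying assumptions of SG. For bounded trial sizes, taking $q=n$ shows that (a) covers all bounded Lipschitz estimators that satisfy those assumptions. Case (b) covers log relative risks when the true means are bounded away from zero and the logarithm is smoothly truncated near zero.

**Example 2.1 (Horvitz–Thompson estimator).** For mean differences, let $c_i=Z_i/\pi_1-(1-Z_i)/\pi_0$. Let $(\hat\alpha^g,\hat\beta)$ and $\hat\Sigma^g$ be the sample mean and unbiased sample covariance of $c_i\,(g(W_i),Y_i)$. Then (a) holds with $q=2$ for all trial sizes.

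## 3 Inference About Trial-Level Surrogacy Without a Donsker Condition

### 3.1 Notation

Assumption 2.1 is in force throughout. Fix $g^*\in\mathcal B$, which need not be the true surrogate index. We assume that $\dot\kappa(m^{g^*})\operatorname{Var}(U^{g^*})\dot\kappa(m^{g^*})'$ has a limit $\Omega$. This is automatic if $n$ does not change with $N$ or if $\bar n\to\infty$. In the latter case, $\Omega$ is the covariance one would obtain by observing the true effects.

We say that *inference is valid for $g_N$* if

$$
N^{1/2}(\hat\Psi^{g_N}-\Psi^{g_N})\overset d\to\mathcal N(0,\Omega),\qquad \hat\Omega^{g_N}\overset P\to\Omega,\tag{2}
$$

and the conditional law of $N^{1/2}(\tilde\Psi^{g_N}-\hat\Psi^{g_N})$ given the data converges weakly to $\mathcal N(0,\Omega)$ in probability. SG obtain these conclusions from their conditions (a–f), for a trial-size distribution that does not change with $N$ (their Section 4.3 and Theorem D.1).

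Let $\sigma_j$ and $\sigma_{ji}$ be independent random signs. For a class $\mathcal H$ of functions on $\mathcal W$, define the between-trial and within-trial complexities

$$
B_N(\mathcal H)=\sum_{Q\in\mathcal Q}E\sup_{h\in\mathcal H}\Big|N^{-1/2}\sum_{j}\sigma_jQ^{T_j}h\Big|,
$$

$$
R_N(\mathcal H)=E\sup_{h\in\mathcal H}\Big|N^{-1/2}\sum_j\frac1{n_j}\sum_{i=1}^{n_j}\sigma_{ji}h(W_{ji})\Big|.
$$

Unless stated otherwise, classes are pointwise measurable: every member is a pointwise limit of a sequence from one countable subclass.

Let $g_N^{(ji)}$ be the fit after one evaluation participant is replaced by an independent participant from the same trial. Define

$$
\gamma_N^2=\max E\big[\{g_N(W)-g_N^{(ji)}(W)\}^2\,\big|\,\mathcal F_N\big].
$$

The maximum is over $(j,i)$ and over $W$ belonging to any evaluation participant or to a new participant from any of the $N$ trials.

### 3.2 A Necessary and Sufficient Condition

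**Theorem 3.1.** Let $\mathcal G_N\subset\mathcal B$ be non-random classes containing $g^*$, and let $\mathcal H_N=\mathcal G_N-g^*$.

(i) If $B_N(\mathcal H_N)\to0$ and $R_N(\mathcal H_N)\to0$, then inference is valid for every $g_N$ with $P(g_N\in\mathcal G_N)\to1$.

(ii) Conversely, consider Example 2.1 and suppose that $\sup_{h\in\mathcal H_N}\bar P|h|\to0$. If the first coordinate of the normal limit in (2) holds for every estimator $g_N$ with values in $\mathcal G_N$, then $B_N(\mathcal H_N)\to0$ and $R_N(\mathcal H_N)\to0$.

(iii) In part (i), the condition on $R_N$ may be replaced by

$$
N^{1/2}\gamma_N\overset P\to0\quad\text{and}\quad \mathbb P_N\big\{n^{-1}P^T(g_N-g^*)^2\big\}\overset P\to0.\tag{3}
$$

The second part of (3) holds if $g_N$ converges uniformly to $g^*$. It holds for every $g_N$ if $\bar n\to\infty$.

**Remark 1 (the Donsker case).** By Jensen's inequality, (1) and the contraction principle, both complexities are at most a constant times $E\sup_h|N^{-1/2}\sum_j\sigma_jh(W_{j1})|$. This tends to zero on shrinking $L^2(\bar P)$-balls of a $\bar P$-Donsker class. Part (i) therefore contains the case of Lipschitz estimators and a Donsker class of indices, by which SG verify their conditions for flexible learners. It extends that case to $L^2$ convergence and growing trial sizes.

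Separating the two levels of sampling is familiar from multitask learning (Baxter, 2000). Rademacher characterizations of the ordinary Donsker property are due to Giné and Zinn (1984). The next section shows that $B_N$ and $R_N$ can both vanish far outside Donsker classes.

## 4 Overlap Between Trials

### 4.1 Classes of Finite Entropy

For $x\ge1$, define the *overlap profile*

$$
\omega(x)=\inf_\nu E\min\Big\{\frac{dP^T}{d\nu}(W),\ x\Big\},\qquad T\sim P^F,\quad W\sim P^T.
$$

The infimum is over probability measures on $\mathcal W$. The density is that of $W$ and is set to $+\infty$ on the singular part. Always $\omega(x)\le x$, and slower growth means better overlap.

**Example 4.1 (overlap profiles).** Suppose $W$ has a density on $[0,1]^d$ bounded by $M(T)$. Then $\omega(x)\le x^\lambda EM(T)^{1-\lambda}$ for every $\lambda\in[0,1]$. If instead $W$ contains a trial-level covariate with a continuous distribution, then $\omega(x)=x$.

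**Theorem 4.1.** Let $\|h\|_\infty\le\delta$ for all $h\in\mathcal H$. Let $H(\varepsilon)$ be one plus the logarithm of the $\varepsilon$-covering number of $\mathcal H$ in the supremum norm. For every $N$ and $0<t\le\delta$,

$$
B_N(\mathcal H)+R_N(\mathcal H)\le C\Big[N^{1/2}t+\int_t^\delta\Big\{\omega\big(H(\varepsilon)\big)+\frac{H(\varepsilon)}{\bar n}\Big\}^{1/2}d\varepsilon\Big].\tag{4}
$$

The constant $C$ depends only on the lower bound for $\pi_z$.

With $\omega(x)=x$, or with bounded $\bar n$, (4) reduces to the usual entropy integral used by SG. Otherwise it can be much smaller, and both discounts are sharp.

**Corollary 4.1.** Consider Example 2.1 with all participants used for both fitting and evaluation. Let all trials have size $n$, nondecreasing in $N$. Fix $p>2$ and $\lambda\in[0,1]$. The following are equivalent.

(i) For every trial population with $\omega(x)=O(x^\lambda)$ and every class $\mathcal G\ni g^*$ with $H(\varepsilon)=O(\varepsilon^{-p})$, inference is valid for all $g_N\in\mathcal G$ with $\|g_N-g^*\|_\infty\overset P\to0$.

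(ii) $p\lambda<2$ and $n/N^{p/2-1}\to\infty$.

For instance, Lipschitz functions on $[0,1]^d$ have $p=d$ and do not form a Donsker class under the uniform law when $d\ge3$. With bounded densities, the procedure of SG is nevertheless valid over this class when $n\gg N^{d/2-1}$. No rate of convergence is required of $g_N$.

### 4.2 Unrestricted Function Classes

For a random signed measure $Q^T$, define

$$
\Lambda(Q)=\sup_{\mathcal A}\sum_{A\in\mathcal A}\big\{E\,Q^T(A)^2\big\}^{1/2},
$$

where $\mathcal A$ ranges over finite measurable partitions of $\mathcal W$. Put $\Lambda=\sum_{Q\in\mathcal Q}\Lambda(Q)$ and $\|h\|_{\mathcal Q}^2=\sum_{Q\in\mathcal Q}E(Q^Th)^2$.

If $Q^T$ has density $q^T$, Minkowski's inequality gives $\Lambda(Q)\le\int\{Eq^T(w)^2\}^{1/2}dw$. Finiteness of this integral is the classical condition for the central limit theorem in $L^1$ (Jain, 1977; Ledoux & Talagrand, 1991, Chapter 10). That theorem is the idea behind part (i) below.

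**Example 4.2 (finite $\Lambda$).** If there are $K$ equally likely types of trial with disjoint supports, then $\Lambda(P_z)=K^{1/2}$. Uniformly bounded densities on $[0,1]^d$ give $\Lambda<\infty$. If $P_z^T=\mathcal N(\mu^T,\Sigma_w)$ and $\mu^T$ is normal with covariance $\Sigma_b$, a Gaussian integral gives $\Lambda(P_z)\le\det(I+2\Sigma_w^{-1}\Sigma_b)^{1/4}$. Thus $\Lambda$ is finite whenever $W$ follows the usual normal random-effects model.

For the converse, let $\tau(m^g)$ denote either the mean effect $\Psi_1^g$ or the correlation $\rho^g$. In the first case set $r(T)=1$. In the second, assume that $\alpha^{g^*}$ and $\beta$ have positive variances, and let $r(T)$ be the residual of the population linear regression of $\beta$ on $\alpha^{g^*}$.

**Theorem 4.2.**

(i) Suppose $\Lambda<\infty$. Then $B_N(\mathcal H_N)\to0$ whenever $\sup_{h\in\mathcal H_N}\|h\|_{\mathcal Q}\to0$. Moreover, inference is valid for every $g_N\in\mathcal B$ that satisfies (3) and $\|g_N-g^*\|_{\mathcal Q}\overset P\to0$.

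(ii) Consider mean differences under Assumption 2.1(a), with $Q=P_1-P_0$. Suppose each trial has $n'$ further participants, where $n'\to\infty$ arbitrarily slowly. If $\Lambda(1\{|r|\ge r_0\}\,Q)=\infty$ for some $r_0>0$, then there is a hold-out estimator with $\|g_N-g^*\|_\infty\to0$ and

$$
N^{1/2}\big\{\tau(\mathbb P_NU^{g_N})-\tau(m^{g_N})\big\}\overset P\to+\infty.
$$

In the setting of (ii), inference is therefore valid for all uniformly convergent hold-out estimators **if and only if $\Lambda<\infty$**. If overlap fails among the trials away from the regression line, the correlation itself can be overstated. Its Wald interval, which has length $O_P(N^{-1/2})$, then has coverage tending to zero.

**Remark 2 (estimators covered).** Hold-out estimators have $\gamma_N=0$. Reserving a growing number of participants per trial for evaluation attains the same $\Omega$ as knowing the true effects, even if they form a vanishing fraction of the trial.

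Without any hold-out, pooled $k$-nearest-neighbor regression has $\gamma_N\le1/k$. Averaging an arbitrary learner over all subsamples of size $s$ gives $\gamma_N\le s/\sum_jn_j$. Condition (3) concerns the replacement of one participant, and places no bound on the influence of a whole trial.

### 4.3 Estimators That Do Not Converge

Let $\mathcal B_l\subset\mathcal B$ consist of the functions that are constant on the cells of $\mathcal A_l$.

**Theorem 4.3.** Suppose that Assumption 2.1(a) holds and $\Lambda<\infty$.

(i) For every $N$ and every $g_N$,

$$
E\|\hat\Psi^{g_N}-\Psi^{g_N}\|\le C\big\{(1+\Lambda)N^{-1/2}+E\gamma_N\big\},
$$

where $C$ depends only on the bounds in Section 2.

(ii) Suppose $\bar n\to\infty$ and $\operatorname{Var}(\beta)>0$. Choose $l(N)\to\infty$ with $|\mathcal A_{l(N)}|=o(\bar n)$. For $0<a<1$, let $\hat c_N$ be the bootstrap $(1-a)$-quantile of $\sup_{g\in\mathcal B_{l(N)}}\|\tilde\Psi^g-\hat\Psi^g\|$. Then every $g_N$ with $N^{1/2}\gamma_N\overset P\to0$ satisfies

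$$
\liminf_{N\to\infty}P\big(\|\hat\Psi^{g_N}-\Psi^{g_N}\|\le\hat c_N\big)\ge1-a,
$$

and $\hat c_N=O_P(N^{-1/2})$.

For a hold-out estimator, this theorem assumes nothing about the learner beyond its range. The index may even be chosen to maximize the trial-level correlation in the training data.

## 5 Conclusions and Discussion

The Donsker condition guards against two kinds of overfitting. An index can adapt to the sampled trials, which overlap limits. It can also adapt to the sampled participants, which large trials, stability or a hold-out limit. Treating the two separately gives exact conditions for the procedure of SG and admits much larger classes of indices.

The results have limitations. We treat the MA estimator with bounded outcomes and the within-trial estimators of Assumption 2.1, rather than the general estimating equations of SG's Theorem D.1. The converses are worst-case statements, and their estimators are tailored to the population. The coverage guarantees require $N\to\infty$, so they do not resolve the undercoverage that SG observed with six trials.

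Finally, overlap depends on which variables enter the index. A continuous trial-level covariate gives $\omega(x)=x$, and Theorem 4.1 then offers no gain over the usual entropy condition.

## Appendix A Proofs

We write $\mathbb G_N=N^{1/2}(\mathbb P_N-E)$, and constants $C$ may change from line to line. We abbreviate van der Vaart and Wellner (1996) as VW. The following known inequalities are used repeatedly.

- **Symmetrization** (VW, Lemma 2.3.6). For independent centered processes $\chi_k$ and non-random functions $\mu_k$,
$$\tfrac12E\sup\Big|\sum\sigma_k\chi_k\Big|\le E\sup\Big|\sum\chi_k\Big|\le2E\sup\Big|\sum\sigma_k(\chi_k+\mu_k)\Big|.$$
- **Contraction principle** (Ledoux & Talagrand, 1991, Theorem 4.4). Multiplying the terms of a Rademacher sum by constants in $[-1,1]$ does not increase its expected norm.
- **Vector contraction** (Maurer, 2016, applied to $\pm\psi_k$). Suppose $|\psi_k(s)-\psi_k(s')|\le\|\varphi_k(s)-\varphi_k(s')\|$ on a countable set, and all $\psi_k$ vanish at a common point. Then
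$$E\sup_s\Big|\sum_k\sigma_k\psi_k(s)\Big|\le2\sqrt2\,E\sup_s\sum_{k,l}\sigma_{kl}\varphi_{kl}(s).$$
- **Khintchine and maximal inequalities.** For vectors $x,x_1,\dots,x_L$, we have $\|x\|\le\sqrt2E|\sigma'x|$ and $E\max_l|\sigma'x_l|\le\{2\log(2L)\}^{1/2}\max_l\|x_l\|$.

Some suprema run over all of $\mathcal B$, or over an open $\|\cdot\|_{\mathcal Q}$-ball, and involve $g$ only through the means $Q^Tg$. They can be restricted to the countably many rational-valued step functions on the partitions $\mathcal A_l$, since these are dense in $L^1$ of every finite measure.

### A.1 Proofs of the Main Results

#### Proof of Theorem 3.1

Parts 1–4 prove (i) and (iii), and Part 5 proves (ii). We omit the argument $\mathcal H_N$ of $B_N$ and $R_N$.

**Part 1: Between trials.** Symmetrization and vector contraction give

$$
E\sup_{g\in\mathcal G_N}\|\mathbb G_N(u^g-u^{g^*})\|\le CB_N.\tag{5}
$$

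Khintchine's inequality, applied given the trials, gives $E\sup_h\{\mathbb P_N(Q^Th)^2\}^{1/2}\le\sqrt2B_N$. Hence

$$
\sup_{g\in\mathcal G_N}\|m^g-m^{g^*}\|\le E\sup_{g\in\mathcal G_N}\mathbb P_N\|u^g-u^{g^*}\|\le CB_N.\tag{6}
$$

**Part 2: Within trials.** Let $D^g$ be any centered Lipschitz U-statistic and $\Delta^g=D^g-D^{g^*}$. We claim that

$$
N^{1/2}\mathbb P_N\Delta^{g_N}=o_P(1),\qquad\mathbb P_N(\Delta^{g_N})^2=o_P(1).\tag{7}
$$

Suppose $R_N\to0$. Lemma A.1(i) with $a_j=1$ gives the first statement. The same lemma with $a_j=\sigma_j$ and Khintchine's inequality give $E\sup_{g\in\mathcal G_N}\{\mathbb P_N(\Delta^g)^2\}^{1/2}\le CR_N$, which gives the second.

Suppose instead that (3) holds. The second quantity in (3) is bounded, so its conditional mean $\zeta_N$ given $\mathcal F_N$ is $o_P(1)$. Lemma A.1(ii) with $J=\{1,\dots,N\}$ bounds the conditional second moment of $N^{1/2}\mathbb P_N\Delta^{g_N}$ by $C(N\gamma_N^2+\zeta_N)$. With singletons $J$, it bounds the conditional mean of $\mathbb P_N(\Delta^{g_N})^2$ by $C(\gamma_N^2+\zeta_N)$. This proves (7).

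**Part 3: Representation of the estimators.** We show that there is a vector $D^g$ of centered Lipschitz U-statistics with

$$
\mathbb P_N\|U^{g_N}-u^{g_N}-D^{g_N}\|=o_P(N^{-1/2}),\qquad E\|U^{g^*}-u^{g^*}-D^{g^*}\|\to0.\tag{8}
$$

Under Assumption 2.1(a), take $D^g=U^g-u^g$.

Under (b), let $\mu^g$ be the four arm means of $g(W)$ and $Y$, and $\hat\mu^g$ their sample versions. Then $u^g=F(\mu^g)$ and $U^g=F(\hat\mu^g)+O(1/n)$ for a twice continuously differentiable $F$. Let $e^g$ have the coordinates

$$
\frac1n\sum_i\frac{1\{Z_i=z\}}{\pi_z}\{g(W_i)-P_z^Tg\},\qquad z=0,1,
$$

and the two analogous coordinates for $Y$. Put $s_z=1-\hat\pi_z/\pi_z$, where $\hat\pi_z$ is the observed fraction in arm $z$.

Corresponding coordinates $x$ of $\hat\mu^g-\mu^g$ and $e$ of $e^g$ satisfy $x-e=xs_z$ and $|x|\le1$. So $|x|\le|e|+|s_z|$ and $|x-e|\le(|e|+|s_z|)|s_z|$. With $D^g=\dot F(\mu^g)e^g$, Taylor's theorem gives

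$$
\|U^g-u^g-D^g\|\le C\big(\|e^g\|^2+s_0^2+s_1^2+1/n\big).
$$

Here $D^g$ is a centered Lipschitz U-statistic of degree one. Also, $\|e^g\|^2$ differs by $O(1/n)$, uniformly in $g$, from a centered Lipschitz U-statistic of degree two. By (7),

$$
\mathbb P_N\|e^{g_N}\|^2\le\mathbb P_N\|e^{g^*}\|^2+C\mathbb P_N(1/n)+o_P(N^{-1/2}).
$$

Since $E(\|e^{g^*}\|^2+s_0^2+s_1^2+1/n)\le C/\bar n=o(N^{-1/2})$, (8) follows.

**Part 4: Limits.** Let $V=u^{g^*}+D^{g^*}$, which is bounded and has mean $m^{g^*}$. By (5)–(8),

$$
N^{1/2}(\mathbb P_NU^{g_N}-m^{g_N})=\mathbb G_NV+o_P(1),\qquad\mathbb P_N\|U^{g_N}-V\|=o_P(1),
$$

and $m^{g_N}\to m^{g^*}$ in probability. The matrix $\dot\kappa(m^{g^*})$ is invertible, so $\operatorname{Var}(U^{g^*})$ converges. By (8), $\operatorname{Var}(V)$ has the same limit. The Lindeberg theorem and a Taylor expansion of $\kappa$ give the normal limit in (2).

By boundedness, $\operatorname{Var}_{\mathbb P_N}(U^{g_N})-\operatorname{Var}(V)=o_P(1)$. This proves consistency of $\hat\Omega^{g_N}$. Finally,

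$$
N^{1/2}(\tilde{\mathbb P}_N-\mathbb P_N)U^{g_N}=\bar\xi^{-1}N^{-1/2}\sum_j(\xi_j-1)(U_j^{g_N}-\mathbb P_NU^{g_N}),
$$

where the mean weight $\bar\xi$ tends to one. The coefficients are bounded and their empirical covariance converges in probability. The Lindeberg theorem therefore applies conditionally on the data. For multinomial weights, it is applied to the $N$ resampled trials. Expanding $\kappa$ gives the bootstrap limit.

**Part 5: Necessity.** The map $L_N(h)=\mathbb G_N\hat\alpha^h$ is linear, and $N^{1/2}(\hat\Psi_1^g-\Psi_1^g)=L_N(g)$. Let $\Gamma_N=\sup_{h\in\mathcal H_N}L_N(h)\ge0$. Take as $g_N$ the first member of the countable subclass of $\mathcal G_N$ with $L_N(g_N-g^*)>\Gamma_N-1/N$.

By hypothesis, $L_N(g^*)+\Gamma_N$ and $L_N(g^*)$ have the same limit law. Thus

$$
E\big[\arctan\{L_N(g^*)+\Gamma_N\}-\arctan L_N(g^*)\big]\to0.
$$

Tightness of $L_N(g^*)$ now gives $\Gamma_N=o_P(1)$. The same argument for $-L_N$ yields $\sup_h|L_N(h)|=o_P(1)$.

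Replacing one trial changes this supremum by at most $CN^{-1/2}$, so its variance is bounded by the Efron–Stein inequality. Being tight, it is then bounded in $L^2$. Hence $E\sup_h|L_N(h)|\to0$. Conditioning on the trials and using Jensen's inequality, followed by the triangle inequality, gives

$$
E\sup_h|\mathbb G_NQ^Th|\to0,\qquad E\sup_h\big|N^{1/2}\mathbb P_N(\hat\alpha^h-Q^Th)\big|\to0.
$$

By symmetrization, $B_N\le2E\sup_h|\mathbb G_NQ^Th|+\sup_h|EQ^Th|$. This tends to zero because $|EQ^Th|\le C\bar P|h|$. Symmetrization given the trials also shows that

$$
E\sup_h\Big|N^{-1/2}\sum_j\frac1{n_j}\sum_i\sigma_{ji}\{c_{ji}h(W_{ji})-Q^{T_j}h\}\Big|\to0.
$$

The variables $n_j^{-1}\sum_i\sigma_{ji}$ are conditionally independent, symmetric and bounded by one. By the contraction principle, the terms $Q^{T_j}h$ contribute at most $B_N$. Since $|c_{ji}|\ge1$, the same principle removes the factors $c_{ji}$. Hence $R_N\to0$. ∎

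#### Proof of Theorem 4.1

First let $\mathcal H'$ consist of $L$ functions bounded by $\varepsilon$, with $\log(2L)\le2x$ and $x\ge1$. The maximal inequality gives $R_N(\mathcal H')\le C\varepsilon(x/\bar n)^{1/2}$.

For $B_N$, fix $\nu$ and write $\ell^T=dP^T/d\nu$. By (1), $|Q^T|\le CP^T$. Split $Q^T$ into its restrictions to $\{\ell^T\le x\}$ and $\{\ell^T>x\}$.

The first restriction has a $\nu$-density $q^T$ with $|q^T|\le C\ell^T1\{\ell^T\le x\}$. Its contribution to $B_N(\mathcal H')$ is at most

$$
\varepsilon\int E\Big|N^{-1/2}\sum_j\sigma_jq^{T_j}\Big|\,d\nu
\le\varepsilon\Big\{E\int(q^T)^2d\nu\Big\}^{1/2}
\le C\varepsilon\big[E\,\ell^T(W)1\{\ell^T(W)\le x\}\big]^{1/2}.
$$

The second restriction has total variation at most $CP^T(\ell^T>x)$. By the maximal inequality, its contribution is at most

$$
C\varepsilon\big[x\,E\{P^T(\ell^T>x)^2\}\big]^{1/2}\le C\varepsilon\big[x\,P\{\ell^T(W)>x\}\big]^{1/2}.
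$$

Adding the bounds and minimizing over $\nu$ gives

$$
B_N(\mathcal H')+R_N(\mathcal H')\le C\varepsilon\{\omega(x)+x/\bar n\}^{1/2}.\tag{9}
$$

We now chain. If $t>\delta/2$, (4) is trivial. Otherwise let $\varepsilon_k=2^{-k}\delta$, and let $K$ be the largest integer with $\varepsilon_{K+1}\ge t$. Approximate $h$ by $h_0=0$ and by points $h_k$ of minimal $\varepsilon_k$-nets. The remainders $h-h_K$ are bounded by $4t$ and contribute at most $CN^{1/2}t$.

For $1\le k\le K$, apply (9) to the differences $h_k-h_{k-1}$, with $\varepsilon=3\varepsilon_k$ and $x=H(\varepsilon_k)$. The integrand in (4) is nonincreasing, so this contribution is at most a constant times its integral over $[\varepsilon_{k+1},\varepsilon_k]$. Summing over $k$ proves (4). ∎

#### Proof of Corollary 4.1

Suppose (ii) holds. Put $t=(Nn)^{-1/p}$, and choose $\delta_N\to0$ with $\delta_N\ge t$ and $P(\|g_N-g^*\|_\infty\le\delta_N)\to1$. On the corresponding ball of $\mathcal G$, the bound (4) is

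$$
O\big\{\delta_N^{1-p\lambda/2}+N^{1/2}(Nn)^{-1/p}\big\}=o(1).
$$

Theorem 3.1(i) gives (i).

For the converse, take any $g^*\le1/2$ in $\mathcal B$ and set $\mathcal G=g^*+\mathcal H$. By Theorem 3.1(ii), it suffices to find subclasses $\mathcal H_N\subset\mathcal H$ that contain zero and shrink uniformly to it, while $B_N+R_N\not\to0$.

**Case 1: $p\lambda\ge2$.** Let $\mathcal W=\{0,1,2,\dots\}$ and $\pi_z=1/2$. A trial has type $k\ge1$ with probability $\theta_k\propto k^{-2+2/p}$. In a trial of type $k$, let $W=kZ$.

Given $x$, put $s=\sum_{k\le x}\theta_k^{1/2}$, $\nu(0)=1/2$ and $\nu(k)=\theta_k^{1/2}/(2s)$ for $1\le k\le x$. Then

$$
\omega(x)\le1+s^2+x\sum_{k>x}\theta_k=O(x^{2/p})=O(x^\lambda).
$$

Let $\mathcal H=\{h:h(0)=0,\ 0\le h(k)\le k^{-1/p}/2\}$. Covering each coordinate separately gives

$$
H(\varepsilon)\le1+\sum_{k\le\varepsilon^{-p}}\log(k^{-1/p}/\varepsilon)=O(\varepsilon^{-p}).
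$$

Maximizing over each coordinate, the central limit theorem and Fatou's lemma give

$$
\liminf_NB_N(\mathcal H)\ge\tfrac12(2\pi)^{-1/2}\sum_kk^{-1/p}\theta_k^{1/2}=\infty.
$$

Take $\mathcal H_N=\eta_N\mathcal H$ with $\eta_N\to0$ slowly enough.

**Case 2: $n/N^{p/2-1}$ is bounded along a subsequence.** Take any population in which the densities of $W$ on $[0,1]$ lie between two positive constants. Then $\omega$ is bounded. Let $\mathcal H$ consist of the functions into $[0,1/2]$ with $|h(w)-h(w')|\le|w-w'|^{1/p}$. Its entropy is $O(\varepsilon^{-p})$ (VW, Theorem 2.7.1).

Divide $[0,1]$ into $M=Nn$ equal open cells. Let $\mathcal H_N$ consist of the functions $\frac12\operatorname{dist}(w,A^c)^{1/p}$, where $A$ is a union of cells. For large $M$, each cell has probability bounded away from zero of containing exactly one participant, who lies in its middle half and has sign $+1$. Choosing $A$ to be the union of those cells gives, for some $c>0$,

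$$
R_N(\mathcal H_N)\ge c\,N^{-1/2}n^{-1}M^{1-1/p}=c\,N^{1/2}(Nn)^{-1/p}.
$$

This is bounded away from zero along the subsequence. ∎

#### Proof of Theorem 4.2

**Part 1: Sufficiency.** The first claim in (i) follows from Lemma A.2 by letting $N\to\infty$ and then $K\to\infty$. For the second, choose $\delta_N\to0$ such that $g_N$ lies in $\mathcal G_N=\{g\in\mathcal B:\|g-g^*\|_{\mathcal Q}<\delta_N\}$ with probability tending to one. The proof of Theorem 3.1(iii) applies to these classes, because it takes suprema over them only in (5) and (6).

**Part 2: An estimator on a fixed partition.** For (ii), fix a small $\eta>0$ and a finite partition $\mathcal A$. Constants below do not depend on $\eta$ or $\mathcal A$. Let $\mathcal K$ be the finite set of functions $(1-\eta)g^*+\eta1_A$, where $A$ is a union of cells. Write $\dot\tau^g=\nabla\tau(m^g)$, $\psi^g=(\dot\tau^g)'u^g$ and

$$
e_N(g)=N^{1/2}\{\tau(\mathbb P_NU^g)-\tau(m^g)\},
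$$

with $\tau$ set to zero where it is undefined. Let $e_N'(g)$ be the same quantity computed by Example 2.1 from the $n'$ further participants. Let $\hat g$ maximize $e'_N$ over $\mathcal K$. This is a hold-out estimator with $\|\hat g-g^*\|_\infty\le\eta$.

Since $n'\to\infty$, the delta method gives $e_N'(g)=\mathbb G_N\psi^g+o_P(1)$ for each $g\in\mathcal K$. As $\mathcal K$ is finite,

$$
e_N(\hat g)=\max_{g\in\mathcal K}\mathbb G_N\psi^g+(\dot\tau^{\hat g})'N^{1/2}\mathbb P_N(U^{\hat g}-u^{\hat g})+o_P(1).\tag{10}
$$

Conditioning on $\mathcal F_N$ shows that the middle term has second moment at most $C$. Let $\mathbb W$ be the isonormal Gaussian process on $L^2(P^F)$. The first term of (10) converges in distribution to

$$
M=\max_{g\in\mathcal K}\mathbb W(\psi^g-E\psi^g).
$$

The variance of a Gaussian maximum is at most the largest individual variance, so $\operatorname{Var}(M)\le C$.

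**Part 3: The mean of $M$.** We use the Sudakov–Fernique inequality: increasing all increment variances of a centered Gaussian vector cannot decrease its expected maximum. Let $\mathcal E=\{|r|\ge r_0\}$. Then

$$
EM\ge E\max_g\mathbb W(\psi^g)-C\ge E\max_g\mathbb W(1_{\mathcal E}\psi^g)-C.
$$

By linearity of $\alpha^g$, maximizing cell by cell gives

$$
w:=E\max_g\mathbb W(1_{\mathcal E}\alpha^g)=\eta(2\pi)^{-1/2}\sum_{A\in\mathcal A}\big\{E\,1_{\mathcal E}Q^T(A)^2\big\}^{1/2}.
$$

Write $\dot\tau=\dot\tau^{g^*}$. For $g,g'\in\mathcal K$,

$$
\dot\tau'(u^g-u^{g'})=(\alpha^g-\alpha^{g'})\big\{\dot\tau_1+2\dot\tau_3\alpha^{g^*}+\dot\tau_5\beta+O(\eta)\big\}.
$$

Differentiation shows that $\dot\tau_1+2\dot\tau_3\alpha^{g^*}+\dot\tau_5\beta$ equals $1$ for the mean and $r/(\Psi_3^{g^*}\Psi_4^{g^*})^{1/2}$ for the correlation. On $\mathcal E$, its absolute value is thus at least some $r_1>0$. Sudakov–Fernique yields

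$$
E\max_g\mathbb W(1_{\mathcal E}\dot\tau'u^g)\ge(r_1-C\eta)w.
$$

Each coordinate $u_k^g$ is bounded and Lipschitz in $\alpha^g$. Symmetry and the same inequality give $E\max_g|\mathbb W(1_{\mathcal E}u_k^g)|\le C(1+w)$. Since $\|\dot\tau^g-\dot\tau\|\le C\eta$, we conclude that $EM\ge(r_1-C\eta)w-C$. For every sufficiently small $\eta$, the hypothesis makes this arbitrarily large through the choice of $\mathcal A$.

**Part 4: Diagonalization.** For each large $k$, take $\eta=1/k$. By (10) and Chebyshev's inequality, there are a partition and an integer $N_k$ such that $P\{e_N(\hat g)\le k\}\le1/k$ for all $N\ge N_k$. Take $N_k$ strictly increasing, and use the $k$th estimator for $N_k\le N<N_{k+1}$. This proves (ii). ∎

#### Proof of Theorem 4.3

**Part 1: The finite-sample bound.** Take $g^*=0$ and $D^g=U^g-u^g$. Inequality (5) and Lemma A.2 with $K=0$ give $E\sup_{g\in\mathcal B}\|\mathbb G_Nu^g\|\le C(1+\Lambda)$. Lemma A.1(ii) and the U-statistic variance bound $E(\|D^0\|^2\mid T)\le C/n$ give

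$$
E\big(N\|\mathbb P_ND^{g_N}\|^2\,\big|\,\mathcal F_N\big)\le C\{N\gamma_N^2+\mathbb P_N(1/n)\}.\tag{11}
$$

Since $\kappa$ is Lipschitz on bounded sets, (i) follows.

**Part 2: The sampling error.** By Lemma A.2 and Lipschitz permanence (VW, Theorem 2.10.6), $\{u^g:g\in\mathcal B\}$ is Donsker. Let $\mathbb G$ be the limit process, and set

$$
M=\sup_{g\in\mathcal B}\|\dot\kappa(m^g)\mathbb Gu^g\|.
$$

By (11), $N^{1/2}\|\hat\Psi^{g_N}-\Psi^{g_N}\|$ is bounded by a variable that converges in distribution to $M$.

The variable $M$ is a continuous seminorm of a tight centered Gaussian process, and $M\ge|\mathbb G\beta|>0$ almost surely. Its distribution function is therefore continuous (Tsirel'son, 1975). Let $M_l$ be the same supremum over $\mathcal B_l$. Density of the step functions and continuity of the sample paths give $M_l\uparrow M$.

**Part 3: The bootstrap.** Let $a_j=1$ or $a_j=\xi_j$, so that $Ea_j^2\le2$. Lemma A.1(i), applied cell by cell, and the Cauchy–Schwarz inequality give

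$$
E\sup_{g\in\mathcal B_l}\Big\|N^{-1/2}\sum_ja_jD_j^g\Big\|
\le C\bar n^{-1/2}+C\sum_{A\in\mathcal A_l}\big[E\{P^T(A)/n\}\big]^{1/2}
\le C\Big(\frac{|\mathcal A_l|}{\bar n}\Big)^{1/2}.
$$

This tends to zero for $l=l(N)$. The bootstrap empirical process of a Donsker class converges conditionally to the same limit $\mathbb G$ (Kosorok, 2008, Theorem 2.6). Expanding $\kappa$ therefore gives

$$
N^{1/2}\sup_{g\in\mathcal B_{l(N)}}\|\tilde\Psi^g-\hat\Psi^g\|=\sup_{g\in\mathcal B_{l(N)}}\big\|\dot\kappa(m^g)N^{1/2}(\tilde{\mathbb P}_N-\mathbb P_N)u^g\big\|+o_P(1).
$$

For fixed $l$ and large $N$, the supremum on the right lies between those over $\mathcal B_l$ and $\mathcal B$. Their conditional limits are $M_l$ and $M$. Letting $l\to\infty$ shows that the left side converges conditionally to $M$.

Hence $N^{1/2}\hat c_N=O_P(1)$, and $P(N^{1/2}\hat c_N\ge t)\to1$ whenever $P(M\le t)<1-a$. By Part 2, the limiting coverage is at least $P(M\le t)$ for each such $t$. Continuity of the distribution function completes the proof. ∎

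### A.2 Technical Lemmas

Part (ii) of the first lemma adapts the double-centering argument of Chen et al. (2022) to blocks of participants.

**Lemma A.1.** Let $D^g$ be a centered Lipschitz U-statistic, and let $\Delta_j^g=D_j^g-D_j^{g^*}$.

(i) For a class $\mathcal G\ni g^*$ and multipliers $a_j$ independent of the data and of the signs $\sigma_{ji}$,

$$
E\sup_{g\in\mathcal G}\Big|\sum_ja_j\Delta_j^g\Big|\le C\,E\sup_{g\in\mathcal G}\Big|\sum_j\frac{a_j}{n_j}\sum_i\sigma_{ji}(g-g^*)(W_{ji})\Big|.
$$

(ii) For every $J\subset\{1,\dots,N\}$,

$$
E\Big\{\Big(\sum_{j\in J}\Delta_j^{g_N}\Big)^2\Bigm|\mathcal F_N\Big\}\le C|J|^2\gamma_N^2+C\sum_{j\in J}\frac1{n_j}E\big\{P^{T_j}(g_N-g^*)^2\bigm|\mathcal F_N\big\}.
$$

*Proof.* We condition on $\mathcal F_N$ and on the multipliers. A U-statistic of degree $q$ is the average, over permutations of the sample, of the mean of its kernel over $b_j=\lfloor n_j/q\rfloor\ge n_j/(2q)$ disjoint blocks (Hoeffding, 1963). By convexity, it suffices to treat one fixed permutation in each trial.

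Index the blocks by $k$. For a block in trial $j$, let $w_k=1/b_j$, and let $\delta_k(g)$ be $v^g-v^{g^*}$ evaluated on that block. The processes $\delta_k$ are independent and centered.

(i) Apply symmetrization and vector contraction to the blocks, and write $h=g-g^*$. This leaves Rademacher sums of two kinds. The first has terms $(a_j/b_j)h(W_{ji})$, one for each participant in a block. The second has terms $(a_j/b_j)Q^{T_j}h$, one for each block.

By (1) and Jensen's inequality, $Q^{T_j}h$ can be replaced by $c_Qh(W)$ evaluated at the first participant of the block. Since $c_Q$ and $n_j/b_j$ are bounded, the contraction principle bounds both kinds of sum by the right side of (i).

(ii) Let $\|\cdot\|_2$ be the conditional $L^2$ norm, and take an independent copy of every evaluation participant. Let $g^k$ be the fit with block $k$ replaced by its copy, and $g^{kl}$ the fit with blocks $k$ and $l$ replaced. Put $\chi_k=\delta_k(g^k)$ and $\chi_{kl}=\delta_k(g^{kl})$.

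Exchanging a participant with its copy preserves the joint law. Each successive replacement therefore changes the fit by at most $\gamma_N$ in $\|\cdot\|_2$, whether it is evaluated at an original participant, a copy or a new participant. The Lipschitz property, (1) and the bound on $q$ give

$$
\|\delta_k(g_N)-\chi_k\|_2\le C\gamma_N,\qquad\|\chi_k-\chi_{kl}\|_2\le C\gamma_N.
$$

For $k\ne l$, the variable $\chi_{kl}$ does not involve the original block $l$. Both $\chi_l$ and $\chi_{lk}$ have mean zero given everything except that block. Together with the same statement for block $k$, this gives $E\chi_{kl}\chi_l=E\chi_k\chi_{lk}=E\chi_{kl}\chi_{lk}=0$. Hence

$$
|E\chi_k\chi_l|=\big|E(\chi_k-\chi_{kl})(\chi_l-\chi_{lk})\big|\le C\gamma_N^2.
$$

The fit $g^k$ is independent of block $k$ and has the law of $g_N$. So $E\chi_k^2\le C\,EP^{T_j}(g_N-g^*)^2$ for a block in trial $j$.

The weights $w_k$ over the trials in $J$ sum to $|J|$, and their squares within trial $j$ sum to at most $C/n_j$. Replacing $\sum w_k\delta_k(g_N)$ by $\sum w_k\chi_k$ thus costs at most $C|J|\gamma_N$ in $\|\cdot\|_2$. Expanding the square of the latter sum proves (ii). ∎

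The second lemma is a form of the central limit theorem in $L^1$. We include a proof because we do not assume densities.

**Lemma A.2.** Let $Q\in\mathcal Q$ with $\Lambda(Q)<\infty$. There is a sequence $t_K\downarrow0$ with $t_0=\Lambda(Q)$ such that, for all $N$, $K\ge0$ and $\delta>0$,

$$
E\sup_{|h|\le1,\ E(Q^Th)^2<\delta^2}\Big|N^{-1/2}\sum_j\sigma_jQ^{T_j}h\Big|\le K^{1/2}\delta+t_K.\tag{12}
$$

Moreover, $\{T\mapsto Q^Tg:g\in\mathcal B\}$ is $P^F$-Donsker.

*Proof.* The map $A\mapsto Q^T(A)$ is a countably additive measure with values in $L^2(P^F)$. It has total variation $\Lambda(Q)$ and vanishes on $\bar P$-null sets. Hilbert spaces have the Radon–Nikodym property (Diestel & Uhl, 1977, Chapter III). The measure therefore has a Bochner density $\varphi$ with $\int\|\varphi\|\,d\bar P=\Lambda(Q)$.

The values of $\varphi$ lie in a separable subspace with an orthonormal basis $(e_k)$. Let $\Pi_K$ be the projection on the first $K$ basis elements, and put $t_K=\int\|(I-\Pi_K)\varphi\|\,d\bar P$. Then $t_K\downarrow0$ by dominated convergence. Decompose

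$$
Q^Th=\sum_{k\le K}e_k(T)\,E\{e_k(T)Q^Th\}+Q_K^Th.
$$

By the Bessel and Cauchy–Schwarz inequalities, the finite sum contributes at most $K^{1/2}\delta$ to (12). For step functions on $\mathcal A_l$, the remainder contributes at most

$$
\sum_{A\in\mathcal A_l}E\Big|N^{-1/2}\sum_j\sigma_jQ_K^{T_j}(A)\Big|\le\sum_{A\in\mathcal A_l}\big\{E\,Q_K^T(A)^2\big\}^{1/2}\le t_K.
$$

Monotone convergence in $l$ proves (12).

Symmetrization and (12) give asymptotic equicontinuity. The class lies within $t_K$ of a bounded finite-dimensional set in $L^2(P^F)$, so it is totally bounded. These two properties imply that it is Donsker (VW, Section 2.1.2). ∎
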